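\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\pin}{\mathrm{in}}
\newcommand{\pout}{\mathrm{out}}
\newcommand{\prof}{\mathrm{prof}}

\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\result}[1]{\par\bigskip\noindent{\bf Result #1}:}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\large \bf
Learning Priority Policies from Demonstration \\
in Quasi-polynomial Time: \\
Decision Lists in the Infinite Attribute Model}

\vspace*{0.2in}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
Suppose that a teacher follows a prioritized list of $k$ rules, each triggered by one
feature, and that every state of the environment exhibits at most $s$ features out of an
unlimited supply. Whether such a teacher can be imitated efficiently is Blum's 1990
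question about learning decision lists in the infinite attribute model. The best published
algorithms need either time or a number of mistakes exponential in a power of $k$. We give
a deterministic algorithm that makes $2^{O(\log^8(ks))}$ mistakes and uses
$2^{O(\log^{16}(ks))}$ time per prediction on every sequence of states. Blum's question
thus has a positive answer when polynomial is relaxed to quasi-polynomial. The same
analysis shows that a decision list of exact threshold functions needs length
$2^{\Omega(n^{1/24})}$ to compute inner product modulo 2, which settles the problem of
proving strong lower bounds for this subclass of depth-two threshold circuits.
\end{quote}

\section{Introduction}

\label{SectIntro}

A learner that watches a teacher must find out which features of the environment matter
and what should be done about them. There may be no useful limit on the number of
features that could matter. Two other restrictions are often plausible, however: the
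teacher's policy is short, and few features are present at any one time. One would like to
know whether these restrictions alone make learning fast and reliable.

Wareham \cite{War22} studied such restrictions for learning from demonstration (LfD),
modeling a policy as an unordered set of rules. He showed that finding a smallest policy
consistent with given demonstrations is $NP$-hard even if states have four features and
each rule tests one. His algorithms are efficient when the total number of features is
small or is forced to be small by other parameters. He also asked what happens for richer
policies and for learners that are corrected by a teacher as they go.

A learner that only has to act as the teacher does need not find a smallest policy. For
unordered single-feature rules this removes the difficulty, because each action is then
governed by a disjunction and disjunctions can be learned efficiently \cite{Blu92,Lit88}.
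The difficulty returns when rules may conflict and conflicts are resolved by priority. Such
a policy is a \emph{decision list} \cite{Riv87}, and the two restrictions above define the
\emph{infinite attribute model}. Blum asked in 1990 whether decision lists can be learned
efficiently in this model \cite{Blu92,Blu98}.

We show that they can be learned in quasi-polynomial time. Section \ref{SectMB} reviews
mistake-bound analysis and reduces learning to a combinatorial problem. Section
\ref{SectCS} formalizes priority policies (Section \ref{SectForm}), analyzes the game on
which our proof rests (Section \ref{SectGame}), and derives the algorithm (Section
\ref{SectAlg}) and a circuit lower bound (Section \ref{SectLB}). Proofs of two extensions
are deferred to an appendix. Section \ref{SectDisc} discusses the scope of our results and
Section \ref{SectConc} lists some open questions.

\section{Mistake-bound Analysis}

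\label{SectMB}

Let $F$ be a possibly infinite set of features. A \emph{state} is a finite subset of $F$,
given as a list of names, and a \emph{policy} assigns an action to each state. We charge
unit time for comparing two names. We write $[T]$ for $\{1,\ldots,T\}$ and $\log$ for the
logarithm to base 2.

In the mistake-bound model \cite{Lit88}, learning proceeds in rounds. In each round an
adversary presents a state, the learner predicts an action, and the teacher demonstrates
the action prescribed by a fixed unknown policy. We bound the number of wrong predictions
over all rounds and the time spent per round. Bounds of this kind also cover batch
learning. By a standard conversion \cite{Ang88}, a learner with mistake bound $M$ yields one
that, for any distribution on states, uses $O(\varepsilon^{-1}M\log(M/\eta))$ random
demonstrated states and with probability $1-\eta$ outputs a hypothesis of error at most
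$\varepsilon$.

A \emph{selector} with horizon $T$ maps each sequence of states $x_1,\ldots,x_T$ to a set of
positions in $[T]$, in such a way that whether $t$ is selected depends only on
$x_1,\ldots,x_t$. The next lemma says that it is enough to find a small set of selectors of
which one always picks out many states that mostly call for the same action. Its proof is
the usual weighted vote among specialists \cite{FSSW97}.

\begin{lemma}
Let $\Pi$ be a finite set of selectors with horizon $T$. Suppose that for every policy and
every sequence of $T$ states under consideration, some $\pi \in \Pi$ selects at least
$6(\log(|\Pi|T)+1)$ positions, at least three quarters of which receive the same action.
Then some deterministic learner makes fewer than $T$ mistakes. In each round it evaluates
each selector once and does further work polynomial in $|\Pi|$ and $T$.
\label{LemVote}
\end{lemma}

\begin{proof}
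The learner stores the states $x_1,\ldots,x_{t-1}$ on which it has erred, along with their
correct actions, and treats the current state as $x_t$. It keeps a weight, initially 1, for
each pair $(\pi,u) \in \Pi \times [T]$. The pair is \emph{awake} if $u<t$ and $\pi$ selects
$t$, and it then recommends the correct action for $x_u$. The learner predicts an action
with the largest total weight of recommendations, or any action if no pair is awake. If it
is right, nothing changes. If it is wrong, it stores $x_t$, multiplies by $3/2$ the weights
of the pairs that recommended the correct action, and halves the weights of those that
recommended the predicted action. The total weight never increases.

Suppose that $T$ mistakes occur, and apply the hypothesis to the stored sequence. Let $\pi$
be the resulting selector, $n$ the number of positions it selects, and $u$ the first of
these that receives the majority action. The weight of $(\pi,u)$ is raised at least
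$3n/4-1$ times and lowered at most $n/4$ times. It therefore ends at no less than
$\frac23(27/16)^{n/4} > 2^{n/6-1} \geq |\Pi|T$, which is impossible because $|\Pi|T$ was the
initial total weight.
\end{proof}

\section{Case Study: Learning Priority Policies}

\label{SectCS}

Table \ref{TabPrev} lists the main earlier algorithms for decision lists. They were stated
for a finite set of $n$ features. Efficient learners whose mistake bounds depend only
logarithmically on $n$ can be carried over to the infinite attribute model \cite{BHL95},
and the search for such learners has been pursued since the work of Blum and of Valiant
\cite{Val99}. Klivans and Servedio \cite{KS06} obtained the first subexponential bounds by
representing lists as polynomial threshold functions, and Servedio, Tan, and Thaler
\cite{STT12} refined the tradeoff between time and mistakes. A lower bound of Beigel
\cite{Bei94} shows that this approach cannot avoid an exponential dependence on a power of
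$k$. Our algorithm uses no fixed representation of the list. The predictors that it combines
are defined from the statistics of its own past mistakes.

\begin{table}[t]
\centering
\begin{tabular}{| l || c | c |}
\hline
Algorithm & Mistakes & Time per round \\
\hline\hline
Rivest, Littlestone \cite{Blu98,Riv87} & $O(kn)$ & $n^{O(1)}$ \\
\hline
Halving \cite{Lit88} & $O(k\log n)$ & $n^{O(k)}$ \\
\hline
Winnow \cite{Blu98,Lit88} & $2^{O(k)}\log n$ & $n^{O(1)}$ \\
\hline
Klivans and Servedio \cite{KS06} & $2^{\tilde O(k^{1/3})}\log n$ & $n^{\tilde O(k^{1/3})}$ \\
\hline\hline
Result A & $2^{O(\log^8(ks))}$ & $2^{O(\log^{16}(ks))}$ \\
\hline
\end{tabular}
\caption{Algorithms for decision lists of length $k$, where $n$ is the total number of
features and $s$ is the largest number of features in one state.}
\label{TabPrev}
\end{table}

\subsection{Formalizing Priority Policies}

\label{SectForm}

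We use the following entities:

\begin{itemize}
\item {\em Transitions}: As in \cite{War22}, a transition is a pair $(F',a)$ consisting of a
       set of features and an action. It triggers on a state $x$ if $F' \subseteq x$.
\item {\em Priority policies}: A priority policy consists of transitions
       $(F_1,a_1),\ldots,(F_k,a_k)$, listed from lowest to highest priority, and a default
       action $a_0$. It is \emph{simple} if each $F_i$ consists of one feature $f_i$.
\item {\em Ranks}: The rank of a state $x$ is the largest $i$ such that $(F_i,a_i)$
       triggers on $x$, or 0 if there is none. The policy assigns $x$ the action
       $a_{\rank(x)}$.
\end{itemize}

\noindent
The number of actions is not restricted. An unordered policy in the sense of \cite{War22}
agrees with a priority policy on all states where its transitions do not conflict: order the
transitions arbitrarily and let the default be to do nothing. Our problem is as follows.

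\vspace*{0.1in}

\noindent
{\sc Priority Learning from Demonstration} (LfDPri) \\
{\em Input}: A sequence of states, each with at most $s$ features. Each state is followed by
the action assigned to it by an unknown priority policy that has at most $k$ transitions,
each involving at most $r$ features. \\
{\em Output}: For each state, a prediction made before its action is revealed.

\vspace*{0.1in}

\noindent
The parameters $k$, $r$, and $s$ are called $t$, $f_t$, and $f_{eap}$ in \cite{War22}. In
asymptotic bounds we take $k,s \geq 2$.

The plan for simple policies is this. Consider a set of states whose least rank is $j$. If
most of them have rank $j$, we have what Lemma \ref{LemVote} asks for. If not, we can keep
only the states containing some $f_i$ with $i>j$ and try again. This succeeds within $k$
steps, but the set may shrink by a factor exponential in $k$. Now only the last feature used
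is needed to guarantee high rank, so earlier restrictions can be dropped. That restores the
size of the set unless the last feature is itself rare. We must therefore steer the search
away from rare features. We can steer away from any one of them by discarding some states,
but a selector with a short description can afford to do this for only a few. The game
below shows that a few, chosen afresh at each time scale, are enough.

\subsection{A Guarding Game}

\label{SectGame}

Fix positive integers $L$, $K$, and $N$, and put
\[
H = L+1, \qquad \beta = 2H\ln(2N), \qquad \delta = \frac{1}{150H\beta^2}, \qquad
\lambda = \left\lceil \frac{6H\ln(2N)}{\delta} \right\rceil .
\]
A \emph{profile} is a vector of $K$ non-negative reals, and its \emph{mass} is the mean of
its coordinates. Two players, Builder and Guard, follow a depth-first traversal of the
complete binary tree whose nodes have depths $0,\ldots,L$. Each entry into or exit from a
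node is a \emph{moment}. At each moment $m$, Builder announces a profile $\sigma_m$. The
profiles announced on entering and leaving a node $v$ are denoted by $\pin(v)$ and
$\pout(v)$. Builder may stop at any time, and until then the rules are:

\begin{description}
\item[(G1)] The first profile is $(1,\ldots,1)$, and $\sigma_{m+1} \leq (1+\delta)\sigma_m$
       in every coordinate.
\item[(G2)] On entering $v$, Builder also presents a \emph{menu} of at most $N$ profiles.
       Guard replies with a set $P_v$ of at most $\lambda$ coordinates.
\item[(G3)] The profile $\pout(v)$ is on the menu of $v$, and
       $\pout(v)_c \leq (1+\delta)\,\pin(v)_c$ for all $c \in P_v$.
\end{description}

\noindent
Note that $\lambda$ and $1/\delta$ are polynomial in $L$ and $\log N$, although the game may
last for more than $2^L$ moments.

\begin{lemma}
Guard has a strategy under which every $\sigma_m$ has mass at most 2.
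\label{LemGame}
\end{lemma}

\begin{proof}
Identify a profile $\sigma$ with the set $\{(c,\xi) : 0 \leq \xi < \sigma_c\}$ in
$[K]\times[0,\infty)$. Let $\nu$ be the product of the uniform probability measure on $[K]$
and Lebesgue measure, so that $\nu(\sigma)$ is the mass of $\sigma$. Integrals are with
respect to $\nu$.

For a node $v$, let $\mathcal{U}_v$ consist of the sets $\phi \setminus \pin(v)$, where $\phi$
ranges over the profiles of mass at most 3 on the menu of $v$. We use an exponential
potential of the kind introduced by Erd\H{o}s and Selfridge \cite{ES73}, together with an
associated weight function:
\[
\Psi_v(S) = \frac1N \sum_{U \in \mathcal{U}_v} e^{\beta\nu(S\cap U)}, \qquad
w_{v,m} = \frac1N \sum_{U \in \mathcal{U}_v} e^{\beta\nu(\sigma_m\cap U)}\,\mathbf{1}_U .
\]
Call $v$ \emph{open} from its entry to its exit, both included. We shall maintain the
invariant
\begin{equation}
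\nu(\sigma_m) \leq 2, \qquad \Psi_v(\sigma_m) \leq 2 \mbox{ for every $v$ open at moment $m$.}
\label{EqInv}
\end{equation}
When it holds, each open $v$ has $w_{v,m} \leq 2$ pointwise and $\int w_{v,m} \leq 6$.

\medskip\noindent
{\em The strategy}: Suppose that $u$ is entered at moment $m$ and that (\ref{EqInv}) holds.
Let $w$ be the sum of $w_{v,m}$ over the open nodes $v$, so that $\int w \leq 6H$. The
\emph{excess} of a profile $\phi$ on the menu of $u$ is $\phi\setminus(1+\delta)\sigma_m$.
Call $\phi$ \emph{bad} if the integral of $w$ over its excess is greater than $\delta$. If no
profile is bad, let $P_u$ be empty. Otherwise, $\lambda$ independent points drawn with
density proportional to $w$ all miss a given bad excess with probability at most
$e^{-\lambda\delta/(6H)} \leq 1/(2N)$. Hence some set of at most $\lambda$ points $(c,\xi)$
meets every bad excess, and Guard lets $P_u$ consist of their coordinates $c$. By (G3),
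$\pout(u)$ is not bad. Thus, for every $v$ open at moment $m$,
\begin{equation}
\int_{\pout(u)\setminus(1+\delta)\sigma_m} w_{v,m} \leq \delta .
\label{EqGuard}
\end{equation}

\medskip\noindent
{\em Segments}: A \emph{segment} is a pair of moments $(m',m'')$ of one of two kinds. It is a
\emph{step} if $m''=m'+1$, and a \emph{visit} if $m'$ and $m''$ are the entry and exit of one
node. A step has \emph{order} 0, and a visit to a node of depth $d$ has order $H-d$. Each
visit splits into at most five consecutive segments of smaller order: one step for a leaf,
and three steps and two visits otherwise. Moreover, if $v$ is open at moment $m$, then the
period from the entry of $v$ to $m$ splits into at most $2L$ steps and at most $H$ visits. To
see this, descend from $v$ to the node entered or left at $m$. Moving to a first child takes
one step, moving to a second child takes two steps and a visit, and an exit at $m$ adds one
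more visit.

The invariant is clear at the first moment. Assume that it holds at all moments before $m$.
Then $\nu(\sigma_m) \leq 2(1+\delta) \leq 3$. Fix a node $v$ open at $m$ and put
$\epsilon = 10\beta\delta$. The following claims concern any segment $(m',m'')$ lying
between the entry of $v$ and $m$, and any measurable $S \subseteq \sigma_{m''}$.

\medskip\noindent
{\em Claim 1: If $\nu(S\setminus\sigma_{m'}) \leq 1/\beta$, then
$\Psi_v(S)-\Psi_v(S\cap\sigma_{m'}) \leq \epsilon$.}

Let $\Delta = S\setminus\sigma_{m'}$. Since $e^z-1 \leq 2z$ on $[0,1]$, the difference is at
most
\[
\frac{2\beta}{N}\sum_{U\in\mathcal{U}_v} e^{\beta\nu(\sigma_{m'}\cap U)}\,\nu(\Delta\cap U)
 = 2\beta\int_\Delta w_{v,m'} .
\]
The part of $\Delta$ inside $(1+\delta)\sigma_{m'}$ has measure at most $2\delta$, so it
contributes at most $4\delta$ to the integral. The remaining part is empty for a step, and by
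(\ref{EqGuard}) it contributes at most $\delta$ for a visit. This proves Claim 1.

\medskip\noindent
{\em Claim 2: If the segment has order $g$, then some $S' \subseteq S\cap\sigma_{m'}$ satisfies}
\[
\Psi_v(S)-\Psi_v(S') \leq \epsilon\,\bigl(1+4g\beta\,\nu(S\setminus S')\bigr).
\]

We use induction on $g$. If $\nu(S\setminus\sigma_{m'}) \leq 1/\beta$, apply Claim 1. This
case includes all steps, as $2\delta \leq 1/\beta$. Otherwise the segment is a visit. Split
it into at most five segments of smaller order and apply the induction hypothesis to them
from last to first, each time to the set just obtained. We end with a set
$S' \subseteq S\cap\sigma_{m'}$. The parts removed along the way are disjoint, so
\[
\Psi_v(S)-\Psi_v(S') \leq \epsilon\,\bigl(5+4(g-1)\beta\,\nu(S\setminus S')\bigr).
\]
Claim 2 follows because $\beta\,\nu(S\setminus S') \geq \beta\,\nu(S\setminus\sigma_{m'}) > 1$.

\medskip\noindent
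{\em The invariant at moment $m$}: Split the period from the entry of $v$ to $m$ into at most
$3H$ segments. Starting with $S=\sigma_m$, apply Claim 2 to them from last to first. The
total measure removed is at most 3. The final set lies in $\pin(v)$, so it is disjoint from
every member of $\mathcal{U}_v$ and has potential at most 1. Therefore
\[
\Psi_v(\sigma_m) \leq 1+\epsilon\,(3H+12H\beta) \leq 1+150H\beta^2\delta = 2 .
\]
It remains to bound the mass. If a node $u$ is left at or before moment $m$, then
$U=\pout(u)\setminus\pin(u)$ belongs to $\mathcal{U}_u$, and
$e^{\beta\nu(U)}/N \leq \Psi_u(\pout(u)) \leq 2$. The visit to $u$ thus raises the mass by at
most $\ln(2N)/\beta = 1/(2H)$. A step raises it by at most $2\delta$. Splitting the period
from the entry of the root to $m$ gives $\nu(\sigma_m) \leq 1+\frac12+4L\delta \leq 2$.
\end{proof}

\subsection{LfDPri is Solvable in Quasi-polynomial Time}

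\label{SectAlg}

Given $L$, let $N=4^L$ and take $H$, $\delta$, and $\lambda$ as in Section \ref{SectGame}.
Define $Q$, $p$, and $\Lambda$ by
\[
Q = 10N^2, \qquad Q^p = 1+\delta, \qquad \Lambda = Q\,(2N)^{1/p}.
\]
Then $1/\delta=O(L^5)$, $1/p=O(L^6)$, $\lambda=O(L^7)$, and $\log\Lambda=O(L^7)$. We can
therefore fix an absolute integer constant $C$ such that
\[
T = 2^{CL^8} \quad\mbox{satisfies}\quad (2\Lambda)^H \leq \sqrt{T}
\]
for all $L$. We assume from now on that $L$ is large enough that $1+\log T \leq 2^L$.

Consider states $x_1,\ldots,x_T$, each with at most $2^L$ features. Write $\la h\ra_S$ for the
mean of a function $h$ over a non-empty set $S$ of positions. For $R\subseteq[T]$, a feature
$f$, and an integer $0 \leq \ell \leq \log T$, the \emph{block} $B(R,f,\ell)$ consists of the
first $2^\ell$ positions $t\in R$ with $f\in x_t$, or all of them if there are fewer. It is
\emph{full} if it has $2^\ell$ positions. For $t\in R$ and $f\in x_t$, let $B_R(f,t)$ be the
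largest full block $B(R,f,\ell)$ contained in $[t]$. For a non-negative function $h$ on $R$,
define two further functions on $R$ by
\[
(M_Rh)(t) = \sum_{f\in x_t} \la h\ra_{B_R(f,t)}, \qquad
y_{R,f}(t) = \begin{cases} |R|/|B_R(f,t)| & \mbox{if } f\in x_t,\\
                           0 & \mbox{otherwise.}\end{cases}
\]
The function $y_{R,f}$ is large when $f$ is present but has so far been rare. The function
$M_Rh$ is large when passing from $t$ to one of its blocks would give $h$ a large mean. The
bound on the size of states keeps $M_Rh$ from being much larger than $h$ on average.

\begin{lemma}
For non-empty $R$, we have $\la M_Rh\ra_R \leq N\la h\ra_R$ and $\la y_{R,f}\ra_R \leq N$.
\label{LemMean}
\end{lemma}

\begin{proof}
A full block $B(R,f,\ell)$ serves as $B_R(f,t)$ for at most $2^\ell$ positions $t$. It
therefore contributes at most $\sum_{t'\in B(R,f,\ell)}h(t')$ to $\sum_{t\in R}(M_Rh)(t)$,
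and at most $|R|$ to $\sum_{t\in R}y_{R,f}(t)$. There are at most $2^L$ values of $\ell$, and
each position lies in $B(R,f,\ell)$ for at most $2^L\cdot2^L=N$ pairs $(f,\ell)$.
\end{proof}

We now define our selectors. Number the features in order of first appearance, breaking ties
by name, so that each feature that appears has a number in $[2^LT]$. Numbers that are never
assigned stand for features that never appear. A \emph{program} specifies the following for
each $d=0,\ldots,L$:

\begin{itemize}
\item an integer $n_d\in[T]$;
\item at most $\lambda$ \emph{tests} $(e,f,\theta)$, where $0\leq e\leq d$, $f$ is a feature
       number, and $\theta\in[T]$; and
\item if $d<L$, either the instruction \emph{keep} or a pair $(f,\ell)$ naming a block.
\end{itemize}

\noindent
To run the program, put $R_0=[T]$. Given $R_d$, define functions $g_{d,e,f}$ on $R_d$ as
follows. Let $g_{d,d,f}$ be $y_{R_d,f}$ with the numerator $|R_d|$ replaced by $n_d$. For
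$e<d$, let $g_{d,e,f}$ be $M_{R_d}$ applied to the restriction of $g_{d-1,e,f}$ to $R_d$. Put
\[
R'_d = \{t\in R_d : g_{d,e,f}(t)\leq\theta \mbox{ for every test $(e,f,\theta)$ listed for $d$}\}.
\]
For $d<L$, let $R_{d+1}$ be $R'_d$ if the instruction is \emph{keep} and $B(R'_d,f,\ell)$ if
it is $(f,\ell)$. The program selects $R'_L$.

By induction on $d$, both the membership of $t$ in these sets and the values of these
functions at $t$ depend only on $x_1,\ldots,x_t$. Each program is thus a selector. The values
are dyadic rationals of $O(L\log T)$ bits, so a program can be evaluated in time $T^{O(1)}$.
A program is described by $O(H\lambda\log T)=O(L^{16})$ bits. Hence the set $\Pi_L$ of all
programs has size $2^{O(L^{16})}$.

\begin{lemma}
For every simple priority policy with $k<2^L$ transitions and every sequence of $T$ states
with at most $2^L$ features each, some program in $\Pi_L$ selects at least $\sqrt{T}$
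positions, at least three quarters of which hold states of the same rank.
\label{LemMain}
\end{lemma}

\begin{proof}
We may assume $k\geq1$. We find the program by a recursive search that knows the policy and
the whole sequence; the learner never has to run this search. The search plays the role of
Builder against the strategy of Lemma \ref{LemGame}. The coordinates of the game are the
pairs $c=(e,i)$ with $0\leq e\leq L$ and $i\in[k]$, so $K=Hk\leq N$. For a family $h=(h_c)$ of
non-negative functions and a non-empty set $S$, let $\prof(h,S)$ be the profile with
coordinates $(1+\la h_c\ra_S)^p$.

At a node $v$ of depth $d$, the search receives a non-empty set $R\subseteq[T]$ and a family
$h$ of non-negative functions on $R$ such that $h_{(e,i)}=0$ whenever $e\geq d$. The root
receives $R=[T]$ and $h=0$. The node does the following.

\begin{enumerate}
\item Announce $\pin(v)=\prof(h,R)$. Present as the menu all profiles $\prof(h,B)$ such that
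       $B=B(R,f_i,\ell)$ is full and $i\in[k]$. There are at most $N$ of these. Obtain $P_v$
       from Guard.
\item Put $\hat h_{(d,i)}=y_{R,f_i}$ for $i\in[k]$, and $\hat h_c=M_Rh_c$ for all other $c$.
       With $z_c=1+\la h_c\ra_R$ and $\theta_c=\lceil 2N^2z_c\rceil$, let
       \[ R'=\{t\in R : \hat h_c(t)\leq\theta_c \mbox{ for all } c\in P_v\}. \]
\item If $v$ is a leaf, let $j$ be the least rank of a state in $R$ and let
       $S=\{t\in R' : \rank(x_t)>j\}$. If $|S|\leq|R'|/4$, halt the whole search and output
       $R'$.

       If $v$ is not a leaf, run its first child on $R'$ and let $B_1$ be the set returned.
       Then run its second child on $B_1$ and let $S$ be the set returned. Each child
       receives the restriction of $\hat h$ to its set.
\item Choose $t\in S$ such that $\hat h_c(t)\leq N\la\hat h_c\ra_S$ for all $c$. With
       $i=\rank(x_t)$, return $B=B_R(f_i,t)$ and announce $\pout(v)=\prof(h,B)$.
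\end{enumerate}

\noindent
{\em The search is well defined and halts}: By Lemma \ref{LemMean},
\begin{equation}
\la\hat h_c\ra_R \leq Nz_c \quad\mbox{for all } c.
\label{EqHat}
\end{equation}
By Markov's inequality, each of the at most $N$ coordinates in $P_v$ removes at most a
fraction $1/(2N)$ of $R$. Hence $|R'|\geq|R|/2$. In Step 4, $S$ is a non-empty subset of $R'$.
The sum of the functions $\hat h_c/\la\hat h_c\ra_S$ with non-zero denominator has mean at
most $N$ on $S$, and the other $\hat h_c$ vanish on $S$. So a suitable $t$ exists.

If the least rank in $R$ is $j$ and the node reaches Step 4, then all ranks in $S$ and in $B$
are at least $j+2^{L-d}$. For $S$, this holds by definition at a leaf and by induction applied
to the two children otherwise. In particular $i\geq1$. It then holds for $B$ because every
state in $B$ contains $f_i$. As no rank is as large as $2^L$, the root never reaches Step 4.
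The search therefore halts at some leaf, and at least three quarters of the states in its
output have the same rank.

\medskip\noindent
{\em The search obeys the rules of the game}: The block returned in Step 4 satisfies
\begin{equation}
\la h_c\ra_B \leq \hat h_c(t) \leq N\la\hat h_c\ra_S \quad\mbox{for all } c.
\label{EqReturn}
\end{equation}
Indeed, if $c$ has first component $d$ then $h_c=0$, and otherwise $\la h_c\ra_B$ is one of
the terms of $(M_Rh_c)(t)$. The first profile is $(1,\ldots,1)$. Since $Q^p=1+\delta$, for
(G1) it suffices to check that the quantities ``one plus the mean'' grow by a factor of at
most $Q$ from each moment to the next. There are four cases.

\begin{itemize}
\item From the entry of $v$ to the entry of its first child, (\ref{EqHat}) gives
       $1+\la\hat h_c\ra_{R'} \leq 1+2Nz_c \leq Qz_c$.
\item From the exit of the first child to the entry of the second, the profile is unchanged.
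\item From the exit of the second child to the exit of $v$, (\ref{EqReturn}) gives
       $1+\la h_c\ra_B \leq Q(1+\la\hat h_c\ra_S)$.
\item From the entry of a leaf to its exit, we have $|S|\geq|R|/8$. So (\ref{EqHat}) and
       (\ref{EqReturn}) give $1+\la h_c\ra_B \leq 1+8N^2z_c \leq Qz_c$.
\end{itemize}

\noindent
As for (G3), $\pout(v)$ is on the menu. If $c\in P_v$, then $t\in R'$ and (\ref{EqReturn})
give $1+\la h_c\ra_B \leq 1+\theta_c \leq Qz_c$.

\medskip\noindent
{\em The output is large}: By Lemma \ref{LemGame}, every coordinate of every $\sigma_m$ is at
most $2K\leq2N$. Thus $z_c\leq\Lambda/Q$ at every node, and so $\theta_c\leq\Lambda\leq T$. In
Step 4 we have $N\la\hat h_c\ra_S\leq\Lambda$ for all $c$. At a leaf this follows from
$\la\hat h_c\ra_S\leq8Nz_c$, and at any other node it follows because $\prof(\hat h,S)$ was
announced on leaving the second child. Taking $c=(d,i)$ gives
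\[
|R|/|B| = \hat h_{(d,i)}(t) \leq \Lambda .
\]
Each child therefore receives at least a fraction $1/(2\Lambda)$ of its parent's set. The
output has size at least $T/(2\Lambda)^H\geq\sqrt{T}$.

\medskip\noindent
{\em The output is selected by a program}: Let $v_0,\ldots,v_L$ be the path from the root to
the leaf where the search halts. Let $n_d$ be the size of the set received by $v_d$. For each
$c=(e,i)\in P_{v_d}$, list the test $(e,f_i,\theta_c)$ for $d$. Omit it if $e>d$ or if $f_i$
never appears, since $\hat h_c=0$ in those cases. If $v_{d+1}$ is a first child, use
\emph{keep}. If it is a second child, its set $B_1$ is a block of the set $R'$ of $v_d$, and
we use the pair $(f,\ell)$ naming that block. Nothing else about the first child's work needs
to be recorded. By induction on $d$, the program's sets $R_d$ and $R'_d$ are the sets $R$ and
$R'$ of $v_d$, and $g_{d,e,f_i}$ is the function $\hat h_{(e,i)}$ of $v_d$. So the program
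selects the output of the search.
\end{proof}

\result{A} For simple policies, LfDPri has a deterministic algorithm that makes
$2^{O(\log^8(ks))}$ mistakes and uses $2^{O(\log^{16}(ks))}$ time per round. The algorithm
need not know $k$ or $s$.

\medskip

\begin{proof}
Since $\log(|\Pi_L|T)=O(L^{16})$, there is a constant $L_0$ such that Lemma \ref{LemMain}
applies and $\sqrt{T}\geq6(\log(|\Pi_L|T)+1)$ for all $L\geq L_0$. If also $2^L>\max(k,s)$,
then Lemmas \ref{LemVote} and \ref{LemMain} give a learner that makes fewer than $2^{CL^8}$
mistakes and uses $2^{O(L^{16})}$ time per round. Run these learners for
$L=L_0,L_0+1,\ldots$, moving to the next whenever the current one makes $2^{CL^8}$ mistakes or
meets a state with more than $2^L$ features. The value of $L$ stays $O(\log(ks))$, and summing
the mistakes gives the result.
\end{proof}

\noindent
Result A extends to larger triggers and to rules that test for the absence of a feature. Both
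extensions are proved in the appendix.

\result{B} LfDPri has a deterministic algorithm that makes $2^{O((\log k+r\log s)^8)}$
mistakes and uses $2^{O((\log k+r\log s)^{16})}$ time per round.

\result{C} The bounds of Result A also hold for general decision lists, in which each
transition is triggered by either the presence or the absence of one feature.

\subsection{Lists of Equalities Cannot Compute Inner Product Efficiently}

\label{SectLB}

An \emph{equality list} on inputs $(u,y)\in\{0,1\}^n\times\{0,1\}^n$ is a decision list with
outputs in $\{0,1\}$ whose $i$th query has the form ``$\alpha_i(u)=\gamma_i(y)$'', where
$\alpha_i$ and $\gamma_i$ are arbitrary functions. An \emph{exact threshold function} tests
whether the input bits satisfy a linear equation with real coefficients. Moving the terms in
$y$ to one side turns it into such a query. The same is true of any system of linear
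equations over any field.

Lower bounds for decision lists of ordinary threshold functions are proved by finding large
monochromatic rectangles \cite{CMMS20,TV97}; see also \cite{IW10}. That method fails for
equalities \cite{IW10}. Chattopadhyay and Mande \cite{CM18} showed that the sign-rank method
fails for them too, and Podolskii and Prior \cite{PP26} note that no strong lower bounds are
known for decision lists of exact threshold functions. Lemma \ref{LemMain} supplies one,
because the sets selected by $\Pi_L$ do not depend on the policy.

\result{D} Every equality list computing $\mathrm{IP}_n(u,y)=\sum_j u_jy_j \bmod 2$ has length
$2^{\Omega(n^{1/24})}$. In particular, this holds for decision lists of exact threshold
functions with unrestricted weights.

\medskip

\begin{proof}
Suppose that the list has $k$ queries, numbered from lowest to highest priority. Let $L$ be
the larger of $\lceil\log(k+1)\rceil$ and a sufficiently large constant. Associate with $y$
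the state $\{(i,\gamma_i(y)) : i\in[k]\}$, which has $k$ features. For each fixed $u$, the
list acts on these states as a simple priority policy with $f_i=(i,\alpha_i(u))$.

Let $q=\lceil3\log(2|\Pi_L|)\rceil=O(L^{16})$, so that $q\leq\sqrt{T}/12$. Suppose that
$n>q\log T$. Choose $y_1,\ldots,y_T\in\mathbb{F}_2^n$ such that any $q$ of them are linearly
independent. This can be done greedily, since each new vector has to avoid at most
$T^{q-1}<2^n$ sums of earlier ones. Run all programs in $\Pi_L$ on the corresponding states.

Fix a bit $b$ and a program whose selected set $R$ has size at least $\sqrt{T}$, and let $u$
be uniformly random. Call a $q$-element subset of $R$ \emph{constant} if
$\mathrm{IP}_n(u,y_t)=b$ for all its members $t$. The expected fraction of constant subsets is
$2^{-q}$. If at least three quarters of the positions in $R$ have value $b$, then this
fraction is at least $(3/4-q/|R|)^q\geq(2/3)^q$. By Markov's inequality, that happens with
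probability at most $(3/4)^q$. As $2|\Pi_L|(3/4)^q<1$, there is a $u$ for which it happens
for no such program and no $b$. This contradicts Lemma \ref{LemMain}. Hence
$n\leq q\log T=O(L^{24})$, and the result follows.
\end{proof}

\section{Discussion}

\label{SectDisc}

Results A--C show that short policies and sparse states are together enough for reliable
learning at quasi-polynomial cost, provided that triggers have at most polylogarithmic size.
Nothing is assumed about the number of features or actions, the distribution of states, or
the way in which actions alternate along the list. The learner also needs only a bounded part
of its history, as it retains no demonstration that it predicted correctly.

This is consistent with the intractability results in \cite{War22}. Those concern learners
that must output a policy of a prescribed size and form, whereas our learner predicts by a
weighted vote. Its hypothesis can be evaluated within the stated time but is not a short list
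of rules.

Our results have three limitations. First, they do not settle Blum's question with polynomial
bounds. Second, the exponents are large and we have not tried to optimize them, so the
algorithm is not a practical one. Third, the mistake bound depends on $s$ rather than
$\log s$. It therefore does not give attribute-efficient learning in the sense of
\cite{KS06,Val99}, where a state may contain most of the features. This dependence enters
through Lemma \ref{LemMean}.

\section{Conclusions}

\label{SectConc}

We have shown that decision lists can be learned deterministically in the infinite attribute
model with quasi-polynomial time and mistakes, and that decision lists of equalities need
length exponential in a power of $n$ to compute inner product. Both results come from Lemma
\ref{LemMain}: in a long enough sequence of sparse states, one of a small fixed set of
selectors finds many states on which the teacher is nearly constant.

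The main remaining question is whether polynomial bounds are possible. It would also be of
interest to know whether the exponent $1/24$ in Result D can be raised to 1. Finally, one may
ask for an analogue of Lemma \ref{LemMain} for policies that weigh $k$ features against each
other instead of ranking them. Even a version with only a quasi-polynomially small bias
toward one action could lead, along the lines of Result D, to lower bounds for general
depth-two threshold circuits.

\begin{thebibliography}{99}

\bibitem{Ang88} D. Angluin. Queries and concept learning. {\em Machine Learning},
2:319--342, 1988.

\bibitem{Bei94} R. Beigel. Perceptrons, PP, and the polynomial hierarchy. {\em Computational
Complexity}, 4:339--349, 1994.

\bibitem{Blu92} A. Blum. Learning Boolean functions in an infinite attribute space.
{\em Machine Learning}, 9:373--386, 1992. Preliminary version in STOC 1990.

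\bibitem{Blu98} A. Blum. On-line algorithms in machine learning. In {\em Online Algorithms:
The State of the Art}, LNCS 1442, pages 306--325. Springer, 1998.

\bibitem{BHL95} A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of
finitely or infinitely many irrelevant attributes. {\em Journal of Computer and System
Sciences}, 50:32--40, 1995.

\bibitem{CMMS20} A. Chattopadhyay, M. Mahajan, N. Mande, and N. Saurabh. Lower bounds for
linear decision lists. {\em Chicago Journal of Theoretical Computer Science}, Article 1, 2020.

\bibitem{CM18} A. Chattopadhyay and N. Mande. A short list of equalities induces large sign
rank. In {\em Proceedings of FOCS}, 2018.

\bibitem{ES73} P. Erd\H{o}s and J. L. Selfridge. On a combinatorial game. {\em Journal of
Combinatorial Theory, Series A}, 14:298--301, 1973.

\bibitem{FSSW97} Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining
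predictors that specialize. In {\em Proceedings of STOC}, 1997.

\bibitem{IW10} R. Impagliazzo and R. Williams. Communication complexity with synchronized
clocks. In {\em Proceedings of CCC}, pages 259--269, 2010.

\bibitem{KS06} A. Klivans and R. Servedio. Toward attribute efficient learning of decision
lists and parities. {\em Journal of Machine Learning Research}, 7:587--602, 2006.

\bibitem{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new
linear-threshold algorithm. {\em Machine Learning}, 2:285--318, 1988.

\bibitem{PP26} V. Podolskii and M. Prior. Alternation depth of threshold decision lists. In
{\em Proceedings of ICALP}, LIPIcs 374, Article 148, 2026.

\bibitem{Riv87} R. Rivest. Learning decision lists. {\em Machine Learning}, 2:229--246, 1987.

\bibitem{STT12} R. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and
weight-degree tradeoffs for polynomial threshold functions. In {\em Proceedings of COLT}, 2012.

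\bibitem{TV97} G. Tur\'an and F. Vatan. Linear decision lists and partitioning algorithms for
the construction of neural networks. In {\em Foundations of Computational Mathematics}, pages
414--423. Springer, 1997.

\bibitem{Val99} L. Valiant. Projection learning. {\em Machine Learning}, 37:115--130, 1999.

\bibitem{War22} T. Wareham. Exploring viable algorithmic options for learning from
demonstration (LfD): A parameterized complexity approach. arXiv preprint, May 2022.

\end{thebibliography}

\appendix
\section*{Appendix A: Proofs of Results}

We prove here the two extensions stated at the end of Section \ref{SectAlg}.

\result{B} LfDPri has a deterministic algorithm that makes $2^{O((\log k+r\log s)^8)}$
mistakes and uses $2^{O((\log k+r\log s)^{16})}$ time per round.

\medskip

\begin{proof}
Given $r$, regard each set of at most $r$ features as a new feature, and replace each state
by the collection of its subsets of size at most $r$. The policy becomes simple, and each
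state has at most $(s+1)^r$ new features. Now apply Result A.
\end{proof}

\result{C} The bounds of Result A also hold for general decision lists, in which each
transition is triggered by either the presence or the absence of one feature.

\medskip

\begin{proof}
Take a sufficiently large $L$ with $2^L>\max(k,2s)$, and let $T$ be as in Section
\ref{SectAlg}. Divide a sequence of $(2^L+1)T$ states into $2^L+1\geq k+2$ consecutive
stretches of length $T$. Let $\rho_j$ be the least rank in the first $j$ stretches. These
numbers are non-increasing and lie in $\{0,\ldots,k\}$, so $\rho_{j-1}=\rho_j$ for some
$j\geq2$. Call this value $\rho$. Then every state in stretch $j$ has rank at least $\rho$,
and some state $x_u$ in an earlier stretch has rank exactly $\rho$.

No transition with index greater than $\rho$ triggers on $x_u$. So if such a transition tests
for the absence of $f$, then $f\in x_u$. Augment each state $x$ in stretch $j$ with a new
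feature $\bar f$ for every $f\in x_u\setminus x$. The augmented states have at most $2s$
features. On them, the list agrees with a simple priority policy whose default is $a_\rho$
and whose transitions are those with index greater than $\rho$, with ``$f$ is absent''
replaced by $\bar f$. Lemma \ref{LemMain} applies to this policy.

For each stretch $j$, each position $u$ before it, and each $\pi\in\Pi_L$, form the selector
that augments stretch $j$ using $x_u$ and runs $\pi$ on the result. There are
$2^{O(L^{16})}$ such selectors. One of them selects at least $\sqrt{T}$ positions, at least
three quarters of which receive the same action. Lemma \ref{LemVote}, with horizon
$(2^L+1)T$, now gives the stated bounds. Unknown $k$ and $s$ are handled as in the proof of
Result A.
\end{proof}

\end{document}
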